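# Gradient Reversal and Optimal Dithering for Map-Based Adjoints

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow model can be aligned with a terminal penalty, without ODE rollouts, through a *map adjoint*. One learned transition predicts an intermediate state, and the Jacobian of a second carries the penalty gradient back to it. The known error bound contains a Jacobian error that consistency training does not control. Training, however, follows the mean update, in which such errors might cancel. We ask what this mean converges to as the map becomes a perfect sampler. In dimension at least two, it can converge to any multiple of the true gradient, including its negative, for all penalties at once. The maps responsible are uniformly bi-Lipschitz, reproduce the ODE samples exactly at every step count, and have vanishing consistency residual. We then repair the update at no extra network cost. If the root-mean-square residual is $\varepsilon$, adding Gaussian noise of variance $\varepsilon$ to the intermediate state makes the bias $O(\varepsilon)$, without any assumption that the Jacobian is accurate. A scalar instance shows that no additive noise has a better rate, and that central differences attain only $\varepsilon^{2/3}$.

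## 1 Introduction

Differentiating a terminal penalty through a generative ODE requires intermediate states and remaining-time sensitivities. Anonymous (2026) reads both from a learned flow map. A *prefix* transition supplies the state, and the Jacobian of a *suffix* transition supplies the sensitivity. Equation (18) of that paper bounds the resulting error by a consistency residual plus the suffix Jacobian error. Its authors identify the second term as their main limitation.

There is a reason to hope that this term is unnecessary. The parameter update averages over noise samples, and the derivative of a uniformly small error has a small average against a smooth density. This suggests the following question.

> If a flow map is a perfect any-step sampler with vanishing consistency residual, is its map adjoint correct on average?

The answer is no. The average is taken against a density produced by the same learned map, and the prefix can concentrate samples exactly where the suffix Jacobian is wrong. Our contributions are:

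▷ **Gradient reversal for exact samplers.** The mean update can converge to the negative gradient (Theorem 1). It can also be reversed while every individual adjoint has asymptotically the correct direction (Theorem 2). For exact samplers, a small Jacobian error enters only through its square, with a sharp constant (Proposition 3).

▷ **A bias bound without the Jacobian error.** Gaussian dithering of the intermediate state makes the bias linear in the consistency residual (Theorem 4 and Corollary 5).

▷ **Matching lower bounds.** On a scalar instance we determine the worst-case bias as a function of the noise level, and show that Gaussian dithering is rate-optimal among all additive noises (Theorem 6).

**Table 1:** Worst-case bias for bi-Lipschitz maps with residual at most $\varepsilon$. The lower bounds hold on the instance of Section 6.

| Terminal feedback | Bias |
|---|---|
| Map adjoint (Anonymous, 2026) | $\Theta(1)$ |
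| Central differences with the best step | $\Theta(\varepsilon^{2/3})$ |
| Map adjoint with any additive noise | $\Omega(\varepsilon)$ |
| Map adjoint with Gaussian noise of variance $\varepsilon$ | $\Theta(\varepsilon)$ |

## 2 Related Work

**Alignment through flow maps.** Self-distillation trains finite transitions to agree with a local velocity (Boffi et al., 2025). Huang et al. (2026) derive guidance from the remaining-time Jacobian, and Mammadov et al. (2026) use a flow map for simulation-free value estimation. Weighted Diamond Maps re-noise a state before applying a flow map, in order to estimate the value function of a reward tilt (Holderrieth et al., 2026). We study the bias of the ODE parameter gradient when both transitions are inexact. The only earlier bound we know for this problem is that of Anonymous (2026).

**Gradients from approximate values.** Averaging gradients over Gaussian input noise is a familiar device (Smilkov et al., 2017). With value error $\varepsilon$ and smoothing radius $\sigma$, standard analyses give error $\varepsilon/\sigma+\sigma$ or $\varepsilon/\sigma+\sigma^2$, hence $\varepsilon^{1/2}$ or $\varepsilon^{2/3}$ (Berahas et al., 2022; Saglam & Kalogerias, 2024). Average-derivative estimation obtains a linear rate by integration by parts (Stoker, 1986). Closest to our repair, Klyne & Shah (2023) combine this with Gaussian resmoothing, at bandwidths that include $\sqrt\varepsilon$. Their covariates come from the true law. In our setting, sampling that law would require an ODE rollout, and we obtain the linear rate from samples that are accurate only in Wasserstein distance.

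**Oscillation and smoothing.** Weak limits need not commute with products (Tartar, 1979), and microstructure can reverse the sign of an effective coefficient (Briane & Milton, 2009). Our counterexamples use this homogenization idea. Discrete adjoints for shocks likewise need more smoothing than the forward solution does (Giles & Ulbrich, 2010). Our upper bound relies on a known regularization estimate for gradient flows (Brezis, 1973; Ambrosio et al., 2008), stated as Lemma 10.

## 3 Terminal Alignment with a Map Adjoint

Let $Z\sim p_0=N(0,\mathrm{Id}_d)$ and $t\sim\mathrm{Unif}[0,1]$ be independent. A velocity $v_\theta(x,t)$, with $\theta\in\mathbb R^p$, has flow $\phi_{s,t}$ and marginals $q_t=(\phi_{0,t})_\#p_0$. The terminal objective is $\mathcal L(\theta)=\mathbb E\rho(\phi_{0,1}(Z))$.

Throughout, $v$ is smooth, its first and second derivatives in $(x,\theta)$ are bounded near the parameter considered, and $\nabla\rho$ is bounded and Lipschitz. Write
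$$A_t=D_\theta v_\theta(\cdot,t),\qquad V_t=\rho\circ\phi_{t,1},\qquad F_t=A_t^\top\nabla V_t.$$
The classical adjoint identity (Anonymous, 2026, Lemma 1) is
$$\nabla\mathcal L=\mathbb E\,\Gamma(Z,t),\qquad \Gamma(z,t)=F_t(\phi_{0,t}(z)).\tag{1}$$

A *flow map* is a family $T_{s,t}(x)$, $0\le s\le t\le1$, that is $C^1$ in $(x,s,t)$, with $T_{s,s}=\mathrm{id}$ and $\partial_tT_{s,t}|_{t=s}=v_\theta(\cdot,s)$. Its Lagrangian self-distillation (LSD) residual is
$$r(x;s,t)=\partial_tT_{s,t}(x)-v_\theta(T_{s,t}(x),t).$$
With $\Lambda=\sup\|D_xv_\theta\|$, Grönwall's inequality gives
$$|T_{s,t}(x)-\phi_{s,t}(x)|\le e^\Lambda\int_s^t|r(x;s,u)|\,du.\tag{2}$$

Put $\widehat x_t=T_{0,t}(Z)$, with law $\widehat q_t$, and $\widehat V_t=\rho\circ T_{t,1}$. The map adjoint $\widehat a_t=\nabla\widehat V_t(\widehat x_t)$ replaces the ODE adjoint $a_t=\nabla V_t(\phi_{0,t}(Z))$. Its mean update is
$$\mathcal U_0(T)=\mathbb E\big[A_t(\widehat x_t)^\top\widehat a_t\big].$$
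The full objective of Anonymous (2026) also has flow-matching, direct endpoint and stop-gradient LSD terms. Its mean update is
$$\nabla\mathcal L_{\rm fm}(v_\theta)+\lambda_{\rm adj}\,\mathcal U_0(T)+\lambda_{\rm vio}\nabla_\theta\mathbb E\rho(T_{0,1}(Z))+2\lambda_{\rm lsd}\,\mathbb E\big[(D_\theta\partial_tT_{s,t})^\top r\big].\tag{3}$$
The last expectation may use any law of $(x,s,t)$.

**Estimation challenge.** Let $e_t=\widehat V_t-V_t$. For Lipschitz transitions,
$$\mathcal U_0-\nabla\mathcal L=\int_0^1\!\Big[\int F_t\,d(\widehat q_t-q_t)+\int A_t^\top\nabla e_t\,dq_t+\int A_t^\top\nabla e_t\,d(\widehat q_t-q_t)\Big]dt.\tag{4}$$
If $|r|\le\varepsilon$, the first term is $O(\varepsilon)$ by (2). So is the second, after integration by parts. The third couples the errors of the two transitions and need not be small.

## 4 Map Adjoints of Exact Samplers

Call $T$ an *exact sampler* if, for every integer $K\ge1$ and every $t\in[0,1]$,
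$$T_{(K-1)/K,\,1}\circ\cdots\circ T_{0,\,1/K}=\phi_{0,1},\qquad T_{t,1}\circ T_{0,t}=\phi_{0,1}.$$
Call a sequence $T^n$ of smooth exact samplers *ideal* if all its transitions are diffeomorphisms with a common bi-Lipschitz constant, and $\sup_{x,s,t}|r^n|\to0$.

**Theorem 1 (Gradient reversal).** *Let $d\ge2$ and $\gamma\in\mathbb R$. For every velocity family there is an ideal sequence $T^n$, depending smoothly on $\theta$, such that for every penalty $\rho$,*
$$\mathcal U_0(T^n)\longrightarrow\gamma\,\nabla\mathcal L.$$
*The full update (3) converges to $\nabla\mathcal L_{\rm fm}+(\lambda_{\rm vio}+\gamma\lambda_{\rm adj})\nabla\mathcal L$. The Eulerian residual $\partial_sT^n_{s,t}+D_xT^n_{s,t}\,v_\theta(\cdot,s)$ also tends to zero uniformly.*

If $\lambda_{\rm adj}>0$ and $\gamma$ is sufficiently negative, the limiting update is the gradient of an objective that rewards constraint violation. Samples at uniform step counts cannot reveal this, since they coincide with those of the ODE.

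Anonymous (2026) also reports two diagnostics, the composed endpoint error and the cosine between $\widehat a_t$ and $a_t$, while noting that they do not measure the parameter gradient. Even asymptotically perfect scores leave its sign undetermined.

**Theorem 2 (Reversal with correct adjoint directions).** *Let $d\ge1$, let $\rho$ be smooth, and put $\Omega=\{\nabla V_0\ne0\}\times(0,1)$. For every $b\in C_c^\infty(\Omega)$ there is an ideal sequence such that $\cos(\widehat a_t,a_t)\to1$ uniformly on $\{a_t\neq0\}$ and*
$$\mathcal U_0(T^n)\longrightarrow\mathbb E\big[(1+b(Z,t)^2)\,\Gamma(Z,t)\big].$$
*Suppose also that, for each $u\in\mathbb R^p$, the function $u\cdot\Gamma$ either vanishes identically or takes both signs. Then every vector in the span of the values of $\Gamma$ is such a limit, including $-\nabla\mathcal L$.*

The additional hypothesis says that a parameter change which helps at some sample–time pair hurts at another.

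Both theorems rest on one formula. For an exact sampler made of diffeomorphisms, define $h_t=\phi_{0,t}^{-1}\circ T_{0,t}$. Then $T_{t,1}=\phi_{0,1}\circ h_t^{-1}\circ\phi_{0,t}^{-1}$, so the prefix relabels the noise and the suffix undoes the relabeling. Set $\Xi_t=(D\phi_{0,t})^{-1}(A_t\circ\phi_{0,t})$, which is bounded and Lipschitz uniformly in $t$. The chain rule gives
$$\mathcal U_0(T)=\mathbb E\big[\Xi_t(h_t(Z))^\top Dh_t(Z)^{-\top}\nabla V_0(Z)\big],\qquad \Gamma=\Xi_t^\top\nabla V_0.\tag{5}$$
Along an ideal sequence, $Dh_t$ converges weakly to the identity, but its inverse need not. The matrix $(Dh_t)^{-1}-\mathrm{Id}$ is the suffix Jacobian error in noise coordinates.

**Proposition 3 (Quadratic dependence on the Jacobian error).** *If an ideal sequence satisfies $\|(Dh^n_t)^{-1}-\mathrm{Id}\|\le\eta<1$ everywhere, then*
$$\limsup_n|\mathcal U_0(T^n)-\nabla\mathcal L|\le\eta^2\,\mathbb E\big[\|\Xi_t(Z)\|\,|\nabla V_0(Z)|\big].$$
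*For no $\eta\in(0,1)$ can the factor $\eta^2$ be reduced.*

The proofs are in Appendices A.1–A.3.

## 5 Dithered Map Adjoint and Bias Bounds

To control the third term in (4), we smooth the density produced by the prefix. Draw an independent $\xi\sim N(0,\mathrm{Id}_d)$ and use
$$\boxed{\ \widetilde x_t=T_{0,t}(Z)+\sigma\xi,\qquad \mathcal U_\sigma(T)=\mathbb E\big[A_t(\widetilde x_t)^\top\nabla\widehat V_t(\widetilde x_t)\big].\ }\tag{6}$$
This takes the same network evaluations and vector–Jacobian products as $\mathcal U_0$. We assume $\mathbb E|\nabla\widehat V_t(\widetilde x_t)|<\infty$, so that the mean exists.

Let $G=\sup|\nabla\rho|$, $B=\sup\|A_t\|$ and $B'=\sup_{x,t,|u|=1}|\operatorname{div}(A_tu)|$. Let $L$ be a common Lipschitz constant of the $F_t$. Write $I(q)=\int|\nabla\log q|^2dq$ for Fisher information, and $\bar I=\int_0^1I(q_t)\,dt$. These constants are finite (Appendix A.4), and none depends on the off-diagonal transitions of $T$.

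**Theorem 4 (Bias from state and value errors).** *Let $\sigma>0$, and suppose that*
$$\int_0^1W_2^2(\widehat q_t,q_t)\,dt\le\alpha^2,\qquad \mathbb E\,e_t(\widetilde x_t)^2\le\beta^2.$$
*Then*
$$|\mathcal U_\sigma(T)-\nabla\mathcal L|\le L\Big(\alpha+\frac{\sigma^2}{2}\sqrt{\bar I}\Big)+\beta\Big(B'+B\sqrt{\bar I+4\alpha^2/\sigma^4}\Big).\tag{7}$$
*For $\sigma^2=2\alpha/\sqrt{\bar I}$, the right side equals $2L\alpha+(B'+B\sqrt{2\bar I})\beta$.*

The theorem applies however the map was trained. To express it through LSD, define
$$\mathcal E_\sigma(T)=\mathbb E\Big[\int_0^t|r(Z;0,u)|^2du+\int_t^1|r(\widetilde x_t;t,u)|^2du\Big].$$
The undithered quantity $\mathcal E_0$ is the mean of the residual energy in equation (18) of Anonymous (2026).

**Corollary 5 (Bias from the consistency residual).** *There is a constant $C$, depending only on $\Lambda,G,B,B',L,\bar I$, with the following properties for $\sigma>0$.*

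*(a) If $\mathcal E_\sigma(T)\le\varepsilon^2$, then $|\mathcal U_\sigma(T)-\nabla\mathcal L|\le C(\sigma^2+\varepsilon^2/\sigma^2)$. For $\sigma^2=\varepsilon$, this is $2C\varepsilon$.*

*(b) If $\mathcal E_0(T)\le\varepsilon^2$, every $T_{t,1}$ is $\kappa$-Lipschitz, and $\sigma^2=\varepsilon$, then $|\mathcal U_\sigma(T)-\nabla\mathcal L|\le C(1+\kappa)\varepsilon$.*

The bound in (a) does not involve the learned Jacobian at all. Part (b) needs no residuals at dithered states. Under its hypotheses each sampled update has norm at most $BG\kappa$, so the variance stays bounded as $\sigma\to0$. The noise moves individual samples by order $\sqrt\varepsilon$, yet it moves their law by only $O(\varepsilon)$.

## 6 Matching Lower Bounds

Take $d=p=1$, $v_\theta\equiv\theta$ at $\theta=0$, and $\rho(x)=1+\sin x$. The true gradient is $e^{-1/2}$. Let $\mathcal T_\varepsilon$ be the set of flow maps with $\sup|r|\le\varepsilon$ whose transitions are $3$-bi-Lipschitz. For any real noise $\zeta$ independent of $(Z,t)$, let $\mathcal U_\zeta$ denote (6) with $\zeta$ in place of $\sigma\xi$, and put
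$$\mathcal B(\varepsilon,\zeta)=\sup_{T\in\mathcal T_\varepsilon}|\mathcal U_\zeta(T)-e^{-1/2}|.$$

**Theorem 6 (Optimal noise level and rate).** *For all sufficiently small $\varepsilon>0$, the following hold with absolute constants.*

*(a) For $0\le\sigma\le1$, $\ \mathcal B(\varepsilon,\sigma\xi)\asymp\sigma^2+\min\{1,\varepsilon^2/\sigma^2\}$.*

*(b) For every noise law, $\mathcal B(\varepsilon,\zeta)\gtrsim\varepsilon$.*

*(c) For $\zeta_\sigma\sim\mathrm{Unif}[-\sigma,\sigma]$, $\ \inf_{\sigma>0}\mathcal B(\varepsilon,\zeta_\sigma)\asymp\varepsilon^{2/3}$.*

*The lower bounds already hold over the exact samplers in $\mathcal T_\varepsilon$.*

By (a), Gaussian dithering is uniformly consistent exactly when $\varepsilon\ll\sigma\ll1$, and it attains the best rate exactly when $\sigma^2\asymp\varepsilon$. Averaging $\widehat V_t'$ over uniform noise gives the central difference of $\widehat V_t$. Part (c) therefore shows that central differences lose a power of $\varepsilon$, even after averaging over states. The proof is in Appendix A.5.

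## 7 Conclusion and Limitations

Exact sampling and vanishing consistency residuals do not determine even the sign of the mean map-adjoint update. Gaussian noise at the junction of the two transitions restores the gradient at a linear rate, without requiring an accurate Jacobian.

Our counterexamples are constructed, and their second derivatives grow along the sequence. We do not show that training finds them, and we report no experiments. The upper bounds concern mean updates and assume bounded second derivatives of the velocity, which is more than the pointwise bound of Anonymous (2026) assumes. Their constants can be large for separated modes. As in that paper, residuals are measured at the states the estimator visits, which can differ from the reference-path states used in LSD training.

## A Theoretical Analysis and Proofs

We first turn relabelings of the noise into exact samplers, and then choose relabelings that prove the results of Section 4. The last two subsections give the upper and lower bounds for dithering.

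### A.1 From relabelings to exact samplers

**Lemma 7.** *Let $n\ge3$. Let $h_t$ be a smooth family of $\kappa$-bi-Lipschitz diffeomorphisms of $\mathbb R^d$, with $|\partial_th_t|\le\delta$ and $h_t=\mathrm{id}$ for $t\notin(1/n,1-1/n)$. There is a smooth exact sampler with $T_{0,t}=\phi_{0,t}\circ h_t$ whose transitions are $e^{2\Lambda}\kappa^2$-bi-Lipschitz diffeomorphisms. Its LSD residual is at most $3ne^\Lambda\delta$, and its Eulerian residual is at most $(3n+\kappa^2)e^\Lambda\delta$.*

*Proof.* Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,1/(n+1)]$, $\chi=1$ on $[1/n,1]$, and $\chi'\le2n(n+1)$. Put $\tau(s,t)=s+(t-s)\chi(t-s)\in[s,t]$ and
$$T_{s,t}=\phi_{0,t}\circ h_{\tau(s,t)}\circ h_s^{-1}\circ\phi_{0,s}^{-1}.\tag{8}$$
The bi-Lipschitz bound is immediate.

For $t-s\le1/(n+1)$ we have $T_{s,t}=\phi_{s,t}$. This gives the diagonal conditions and exactness for $K\ge n+1$. For $t-s\ge1/n$ we have $\tau=t$, so the composition telescopes when $K\le n$. Since $h$ is the identity on both end intervals, $h_{\tau(0,t)}=h_t$ and $h_{\tau(t,1)}=\mathrm{id}$ for every $t$. This gives the prefix formula and $T_{t,1}\circ T_{0,t}=\phi_{0,1}$.

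We have $0\le\partial_t\tau\le2n+3\le3n$ and $\partial_s\tau=1-\partial_t\tau$. With $y=h_s^{-1}(\phi_{0,s}^{-1}(x))$ and a dot denoting the time derivative,
$$r(x;s,t)=D\phi_{0,t}(h_\tau(y))\,\dot h_\tau(y)\,\partial_t\tau.\tag{9}$$
This proves the LSD bound. The operator $\partial_s+v_\theta(\cdot,s)\cdot\nabla$ annihilates $\phi_{0,s}^{-1}$. Hence the Eulerian residual is $D\phi_{0,t}$ applied to $\partial_s(h_\tau\circ h_s^{-1})$, a vector of norm at most $3n\delta+\kappa^2\delta$. ∎

### A.2 Prescribing the mean inverse Jacobian

Let $\mathcal D$ be the group of smooth diffeomorphisms of $\mathbb R^d$ that commute with integer translations and are joined to the identity by a smooth path of such diffeomorphisms. For $h\in\mathcal D$, write $m(h)=\int_{[0,1]^d}Dh(z)^{-1}dz$.

**Lemma 8.** *Let $d\ge2$ and $M\in\mathbb R^{d\times d}$. There is a smooth $1$-periodic path $H_u\in\mathcal D$, equal to the identity near integer $u$, with $\int_0^1m(H_u)\,du=M$.*

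*Proof.* We first show that the convex hull of $m(\mathcal D)$ is the whole matrix space. Otherwise there is $S\ne0$ such that $\langle S,m(h)\rangle$ is bounded above on $\mathcal D$.

Choose $R_0$ with $\det R_0>0$ and $\langle S,R_0\rangle\ne0$. For $d\ge2$, the continuous function $O\mapsto\langle S,OR_0\rangle$ has Haar mean zero on $SO(d)$ and is not identically zero. Thus some $R$ has $\det R>0$ and $\langle S,R\rangle>0$.

By polar decomposition, $R^{-1}=e^{X_1}e^{X_2}$ for real matrices $X_1,X_2$. Compose the time-one flows of smooth periodic fields that equal $X_iy$ near $y=0$. This gives $k\in\mathcal D$ with $Dk(0)^{-1}=R$.

For small $\delta$, choose a smooth positive $1$-periodic function $f$ of mean one, with $f\le\delta$ outside $[-\delta,\delta]+\mathbb Z$. Define $\Theta$ by
$$\Theta^{-1}(y)=\Big(\int_0^{y_1}f,\ \dots,\ \int_0^{y_d}f\Big).$$
Interpolating $f$ with $1$ shows that $\Theta\in\mathcal D$. Substituting $y=\Theta(z)$ gives
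$$m(k\circ\Theta)_{ij}=\int_{[0,1]^d}[Dk(y)^{-1}]_{ij}\,f(y_i)\prod_{l=1}^df(y_l)\,dy.$$
By Cauchy–Schwarz, $N_\delta=\int_0^1f^2\ge(1-\delta)^2/(2\delta)$. As $\delta\to0$, the probability densities $f$ and $f^2/N_\delta$ both concentrate at $0$ modulo $1$. Hence $m(k\circ\Theta)/N_\delta\to R$, and $\langle S,m(k\circ\Theta)\rangle\to+\infty$. This is a contradiction.

It follows that $M$ is interior to the convex hull of finitely many matrices $m(h^j)$. Take a smooth loop in $\mathcal D$ that is the identity near its endpoints and pauses at every $h^j$. Let $M_0$ be the average of $m$ along it. For small $\delta'>0$,
$$\frac{M-\delta'M_0}{1-\delta'}=\sum_j\lambda_j\,m(h^j)$$
for some convex weights $\lambda_j$. Run the loop in time $\delta'$, lengthen its pause at $h^j$ by $(1-\delta')\lambda_j$, and extend periodically. ∎

*Proof of Theorem 1.* Apply Lemma 8 with $M=\gamma\,\mathrm{Id}$. Put $\ell=n^{-5}$ and
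$$h^n_t(z)=\ell\,H_{nt}(z/\ell)\quad\text{for }t\in[1/n,1-1/n],$$
with $h^n_t=\mathrm{id}$ otherwise. This family is smooth and uniformly bi-Lipschitz, and it depends on neither $\theta$ nor $\rho$. By periodicity,
$$|h^n_t-\mathrm{id}|=O(\ell),\qquad|\dot h^n_t|=O(n\ell),\qquad\|D\dot h^n_t\|=O(n).$$
Lemma 7 gives an ideal sequence with both residuals $O(n^{-3})$.

In (5), replacing $\Xi_t(h^n_t(Z))$ by $\Xi_t(Z)$ costs $O(\ell)$. Outside two time intervals of length $1/n$, the uniformly bounded function $(Dh^n_t(z))^{-1}$ has average $\gamma\,\mathrm{Id}$ on every grid cell of spatial side $\ell$ and duration $1/n$. It therefore converges weak-* to $\gamma\,\mathrm{Id}$ in $L^\infty(\mathbb R^d\times[0,1])$. The product of the other factors with $p_0$ is integrable, so $\mathcal U_0(T^n)\to\gamma\nabla\mathcal L$.

It remains to treat the other terms of (3). The flow-matching term depends only on $v_\theta$. The direct term equals $\lambda_{\rm vio}\nabla\mathcal L$, because $T^n_{0,1}=\phi_{0,1}$ for every $\theta$.

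For the LSD term, the variational equations bound $D_\theta\phi$, $D_x^2\phi$ and $D_\theta D_x\phi$. Hence $D_\theta y$ in (9) and $D_\theta T^n$ are bounded uniformly in $n$. Differentiating $\partial_tT^n=v_\theta(T^n,t)+r^n$ and using (9) gives $\|D_\theta\partial_tT^n\|=O(n^2)$. The LSD term is thus $O(n^2\cdot n^{-3})\to0$. ∎

### A.3 Oscillations along the value gradient

**Lemma 9.** *Let $\rho$ be smooth. Let $P(y,t,u)>0$ be smooth and $2\pi$-periodic in $u$, with $u$-mean one. Suppose $P=1$ for $(y,t)$ outside a compact set $\Omega_0\subset\Omega$. There is an ideal sequence with $\cos(\widehat a_t,a_t)\to1$ uniformly on $\{a_t\ne0\}$,*
$$\sup\|(Dh^n_t)^{-1}-\mathrm{Id}\|\le\sup|P-1|+o(1),\qquad\mathcal U_0(T^n)\to\mathbb E\big[\overline{P^2}\,\Gamma\big],$$
*where the bar denotes the mean over $u$.*

*Proof.* Put $\psi(y,t,u)=\int_0^u(P(y,t,u')-1)\,du'$, which is periodic in $u$. With $\ell=n^{-2}$, define
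$$g_t(y)=y+\ell\,\psi\big(y,t,V_0(y)/\ell\big)\frac{\nabla V_0(y)}{|\nabla V_0(y)|^2},$$
and let $g_t(y)=y$ off $\Omega_0$. Write $\nu=\nabla V_0/|\nabla V_0|$, and evaluate $P$ at $(y,t,V_0(y)/\ell)$. Uniformly on $\Omega_0$,
$$Dg_t=\mathrm{Id}+(P-1)\nu\nu^\top+O(\ell),\qquad\det Dg_t=P+O(\ell),\qquad\partial_tg_t=O(\ell).$$
For large $n$, the symmetric part of $Dg_t$ is uniformly positive definite. Thus the $g_t$ are strongly monotone, and are uniformly bi-Lipschitz diffeomorphisms. Lemma 7, applied to $h_t=g_t^{-1}$, gives an ideal sequence with residual $O(1/n)$ and the stated Jacobian bound.

Let $z=g_t(y)$. If $(y,t)\notin\Omega_0$, then $\widehat a_t=a_t$. If $(y,t)\in\Omega_0$, then
$$\widehat a_t=D\phi_{0,t}(y)^{-\top}Dg_t(y)^\top\nabla V_0(z)=P\,a_t+O(\ell),$$
and both $P$ and $|a_t|$ are bounded away from zero. This proves the cosine claim.

The substitution $z=g_t(y)$ in (5) supplies a second factor of $P$:
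$$\mathcal U_0(T^n)=\int_0^1\!\!\int P\big(y,t,V_0(y)/\ell\big)^2\,\Gamma(y,t)\,p_0(y)\,dy\,dt+O(\ell).$$
Expand $P^2$ in its uniformly convergent Fourier series in $u$. Each nonconstant mode has a smooth amplitude supported in $\Omega_0$, where the phase $V_0$ has no critical point. Its integral tends to zero after one integration by parts. Only $\overline{P^2}$ remains. ∎

*Proof of Theorem 2.* Put $\omega=b/\sqrt{2+b^2}$ and use the Poisson kernel $P=1+2\sum_{j\ge1}\omega^j\cos ju$. It is positive, and $\overline{P^2}=1+2\omega^2/(1-\omega^2)=1+b^2$. Lemma 9 gives the first claim.

Let $\mathcal S$ be the span of the values of $\Gamma$, and note that $\Gamma=0$ wherever $\nabla V_0=0$. Under the sign hypothesis, the convex cone generated by $\Gamma(\Omega)$ lies in no half-space of $\mathcal S$, so it equals $\mathcal S$. Finitely many values, taken at distinct points, therefore positively span $\mathcal S$.

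Positive spanning is stable under small perturbations within $\mathcal S$. It thus also holds for the vectors $\mathbb E[b_j^2\Gamma]$, where the $b_j$ are bumps with small disjoint supports around these points and $\mathbb Eb_j^2=1$. Taking $b=\sum_j\sqrt{c_j}\,b_j$ with $c_j\ge0$ makes $\mathbb E[b^2\Gamma]$ any vector of $\mathcal S$. Since $\nabla\mathcal L\in\mathcal S$, the claim follows. ∎

*Proof of Proposition 3.* Put $N=(Dh^n_t)^{-1}-\mathrm{Id}$. Then
$$N+(1-\eta^2)(Dh^n_t-\mathrm{Id})=N(N+\eta^2\mathrm{Id})(\mathrm{Id}+N)^{-1}.\tag{10}$$
For every vector $x$,
$$|Nx+\eta^2x|^2-\eta^2|x+Nx|^2=(1-\eta^2)(|Nx|^2-\eta^2|x|^2)\le0.$$
So the right side of (10) has norm at most $\eta^2$. By (2), $h^n_t\to\mathrm{id}$ uniformly. Its derivatives are bounded, so $Dh^n_t-\mathrm{Id}\to0$ weak-*. By (5), the bias is $\mathbb E[\Xi_t^\top N^\top\nabla V_0]+o(1)$. Substituting (10) proves the bound.

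For sharpness, take $d=p=1$, $v_\theta\equiv\theta$ at $\theta=0$, and a smooth $\rho$ with $\rho'>0$. Then $\Xi_t=1$ and $\Gamma=\rho'$. Use Lemma 9 with $P=1+\eta\,b(y,t)S(u)$. Here $0\le b\le1$ is a cutoff, and $S$ is smooth and periodic with mean zero and $\sup|S|<1$. The hypothesis holds for large $n$, and the limiting bias is $\eta^2\,\overline{S^2}\,\mathbb E[b^2\rho']$. This approaches $\eta^2\mathbb E\rho'$ as $b\to1$ and $S$ approaches a square wave. ∎

### A.4 Bias of the dithered update

**Finiteness of the constants.** The variational equations bound the first two spatial derivatives of the flow, so $L<\infty$. Along a trajectory, the score $\mathsf s=\nabla\log q_t$ satisfies $\dot{\mathsf s}=-(D_xv_\theta)^\top\mathsf s-\nabla\operatorname{div}v_\theta$. Hence
$$\sqrt{I(q_t)}\le e^\Lambda\big(\sqrt d+\sup|\nabla\operatorname{div}v_\theta|\big).$$

**Heat-flow facts.** Let $\mu,\nu,q$ have finite second moments, with $I(q)<\infty$. Write $\mu^s=\mu*N(0,2s\,\mathrm{Id})$ and $\mathrm{Ent}(\mu)=\int\mu\log\mu$. We use three standard facts (Ambrosio et al., 2008, Chapters 8–11).

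1. For $s>0$, $\frac d{ds}\mathrm{Ent}(\mu^s)=-I(\mu^s)$. The function $I(\mu^s)$ is nonincreasing on $[0,\infty)$, and $W_2(\mu^\tau,\mu)\le\int_0^\tau\sqrt{I(\mu^s)}\,ds$.
2. The evolution variational inequality holds: $\int_0^\tau[\mathrm{Ent}(\mu^s)-\mathrm{Ent}(q)]\,ds\le\frac12W_2^2(\mu,q)-\frac12W_2^2(\mu^\tau,q)$.
3. The HWI inequality holds: $\mathrm{Ent}(q)-\mathrm{Ent}(\nu)\le\sqrt{I(q)}\,W_2(q,\nu)$.

The second estimate below is the heat-flow case of Ambrosio et al. (2008, Theorem 4.3.2). We include its short proof.

**Lemma 10.** *For $\tau>0$,*
$$W_2(\mu^\tau,q)\le W_2(\mu,q)+\tau\sqrt{I(q)},\qquad I(\mu^\tau)\le I(q)+W_2^2(\mu,q)/\tau^2.$$

*Proof.* Adding common noise gives $W_2(\mu^\tau,q^\tau)\le W_2(\mu,q)$, and Fact 1 gives $W_2(q^\tau,q)\le\tau\sqrt{I(q)}$. This proves the first bound. For the second, use Fact 1, then Facts 2 and 3, then Young's inequality:
$$\begin{aligned}\frac{\tau^2}2I(\mu^\tau)&\le\int_0^\tau[\mathrm{Ent}(\mu^s)-\mathrm{Ent}(\mu^\tau)]\,ds\\&\le\tfrac12W_2^2(\mu,q)-\tfrac12W_2^2(\mu^\tau,q)+\tau\sqrt{I(q)}\,W_2(\mu^\tau,q)\\&\le\tfrac12W_2^2(\mu,q)+\frac{\tau^2}2I(q).\qquad∎\end{aligned}$$

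*Proof of Theorem 4.* Let $\mu_t$ be the smooth positive density of $\widetilde x_t$. Put $\alpha_t=W_2(\widehat q_t,q_t)$ and $\beta_t=\|e_t\|_{L^2(\mu_t)}$. For almost every $t$, these are finite and $\nabla e_t\in L^1(\mu_t)$. Lemma 10 with $\tau=\sigma^2/2$ gives
$$W_2(\mu_t,q_t)\le\alpha_t+\frac{\sigma^2}2\sqrt{I(q_t)},\qquad I(\mu_t)\le I(q_t)+\frac{4\alpha_t^2}{\sigma^4}.\tag{11}$$
By (1),
$$\mathcal U_\sigma-\nabla\mathcal L=\int_0^1\Big[\int F_t\,d(\mu_t-q_t)+\int A_t^\top\nabla e_t\,d\mu_t\Big]dt.$$
The first inner integral has norm at most $L\,W_2(\mu_t,q_t)$. For the second, fix a unit vector $u\in\mathbb R^p$, put $w=A_tu$, and integrate by parts:
$$\int w\cdot\nabla e_t\,d\mu_t=-\int e_t\,(\operatorname{div}w+w\cdot\nabla\log\mu_t)\,d\mu_t.$$
To justify this, insert a cutoff at radius $R$. Both displayed integrands are integrable, and the derivative of the cutoff contributes $O(B\beta_t/R)$.

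The second inner integral therefore has norm at most $\beta_t(B'+B\sqrt{I(\mu_t)})$. Substituting (11) and applying Cauchy–Schwarz in $t$ proves (7). ∎

*Proof of Corollary 5.* For (a), inequality (2) allows $\alpha=e^\Lambda\varepsilon$ and $\beta=Ge^\Lambda\varepsilon$. Then (7) is at most a constant times $\varepsilon+\sigma^2+\varepsilon^2/\sigma^2$, and $2\varepsilon\le\sigma^2+\varepsilon^2/\sigma^2$.

For (b), the same $\alpha$ is valid, and (2) gives $\mathbb E\,e_t(\widehat x_t)^2\le G^2e^{2\Lambda}\varepsilon^2$. The function $e_t$ is $G(\kappa+e^\Lambda)$-Lipschitz. Couple $\mu_t$ and $\widehat q_t$ optimally. The triangle inequality through $q_t$ and (11) give
$$\beta_t\le\|e_t\|_{L^2(\widehat q_t)}+G(\kappa+e^\Lambda)\Big(2\alpha_t+\frac{\sigma^2}2\sqrt{I(q_t)}\Big).$$
With $\sigma^2=\varepsilon$, we may thus take $\beta=O((1+\kappa)\varepsilon)$ in (7). ∎

### A.5 Lower bounds

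*Proof of Theorem 6.* Here $\phi_{s,t}=\mathrm{id}$ and $A_t=1$. All constants $c_i$ and $C$ are positive and absolute.

**A family of exact samplers.** Fix a nonzero smooth $\vartheta:[0,1]\to[0,1]$ supported in $(1/3,2/3)$. Put $\delta=\varepsilon/(18\|\vartheta'\|_\infty)$. For real $k\in[1,1/(2\delta)]$, let
$$g_t(y)=y+\delta\,\vartheta(t)\sin ky,\qquad h_t=g_t^{-1}.$$
Then $g_t'\in[1/2,3/2]$ and $|\partial_th_t|\le2\delta\|\vartheta'\|_\infty$. Construction (8) with $n=3$ gives an exact sampler with transitions $g_\tau^{-1}\circ g_s$. It belongs to $\mathcal T_\varepsilon$, and
$$\mathcal U_\zeta(T)=\mathbb E_{t,\zeta}\int\cos(g_t(y+\zeta))\,g_t'(y+\zeta)\,g_t'(y)\,p_0(g_t(y))\,dy.$$
Replacing the undifferentiated occurrences of $g_t$ by the identity costs $O(\delta)$. With $b=\delta k\vartheta(t)\le1/2$,
$$g_t'(y+\zeta)g_t'(y)=1+\tfrac{b^2}2\cos k\zeta+b\cos k(y+\zeta)+b\cos ky+\tfrac{b^2}2\cos(2ky+k\zeta).$$
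After multiplication by $\cos(y+\zeta)$, the last three terms have $y$-frequencies at least $k-1$. Their Gaussian integrals are $O(\delta ke^{-(k-1)^2/2})=O(\delta)$. Uniformly in $k$ and in the noise law,
$$\mathcal U_\zeta(T)=e^{-1/2}\,\mathbb E\cos\zeta+c_1\delta^2k^2\,\mathbb E[\cos\zeta\cos k\zeta]+O(\delta).$$
The exact flow has update $e^{-1/2}\,\mathbb E\cos\zeta$. Setting $w=\sqrt{1-\mathbb E\cos\zeta}$, we obtain
$$\mathcal B\ge e^{-1/2}w^2,\qquad2\mathcal B\ge c_1\delta^2k^2\,\mathbb E[\cos\zeta\cos k\zeta]-C\delta.\tag{12}$$

**Arbitrary noise.** For integer $k\ge1$, we have $1-\cos k\zeta\le k^2(1-\cos\zeta)$. Also $xy\ge x+y-1$ for $x,y\le1$. Hence, if $kw\le1/2$,
$$\mathbb E[\cos\zeta\cos k\zeta]\ge1-(1+k^2)w^2\ge\tfrac12.$$
Let $m=\max\{w,\delta\}$. If $m\le1/2$, choose $k=\lfloor1/(2m)\rfloor\ge1/(4m)$. Then (12) gives $2\mathcal B\ge c_2\delta^2/m^2-C\delta$. Put $c_3=c_2/(2C)$ and take $\varepsilon$ small.

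- If $m^2\le c_3\delta$, then $m\le1/2$ and $\mathcal B\ge c_2\delta^2/(4m^2)$.
- If $m^2>c_3\delta$, then $m=w$ and $\delta^2/m^2\le w^2/c_3^2\lesssim\mathcal B$.

In both cases,
$$\mathcal B\gtrsim w^2+\min\{1,\varepsilon^2/w^2\}\ge\varepsilon.\tag{13}$$
This proves (b).

**Gaussian noise.** For $\sigma\le1$, we have $w^2=1-e^{-\sigma^2/2}\asymp\sigma^2$. Thus (13) is the lower bound in (a). The upper bound follows from Corollary 5(a) and the trivial estimate $\mathcal B\le4$.

**Uniform noise.** Here $w^2=1-(\sin\sigma)/\sigma\asymp\min\{\sigma^2,1\}$. If $\sigma\ge\varepsilon^{1/3}$ or $\sigma\le\varepsilon^{2/3}$, then (13) gives $\mathcal B\gtrsim\varepsilon^{2/3}$.

In the remaining range $\sigma/\delta$ is large, so some real $k\in[1/(4\delta),1/(2\delta)]$ has $\sin k\sigma=1$. For this $k$,
$$\mathbb E[\cos\zeta\cos k\zeta]=\frac{k\cos\sigma}{(k^2-1)\sigma}\ge\frac\delta\sigma.$$
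By (12), $2\mathcal B\ge c_1\delta/(16\sigma)-C\delta\gtrsim\varepsilon^{2/3}$.

For the upper bound,
$$\mathcal U_{\zeta_\sigma}(T)=\mathbb E\,\frac{\widehat V_t(\widehat x_t+\sigma)-\widehat V_t(\widehat x_t-\sigma)}{2\sigma}.$$
By (2), $|\widehat V_t-\rho|\le\varepsilon$ and $|\widehat x_t-Z|\le\varepsilon$. Taylor's theorem gives $\mathcal B\le\varepsilon/\sigma+\sigma^2/6+\varepsilon$. Taking $\sigma=\varepsilon^{1/3}$ proves (c). ∎
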